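# Asymptotic convergence rates for coordinate descent in almost every problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal coordinate descent for the sum of a function with Lipschitz gradient, a block-separable lower semicontinuous function bounded below, and a linear term. For every such problem and almost every linear term, each bounded sequence generated by the cyclic or synchronous method converges linearly. It has an exact asymptotic rate, read from a Gauss–Seidel matrix pencil on a reduced space. No convexity, polyhedrality, strict complementarity, second derivative or Kurdyka–Łojasiewicz inequality is assumed. For convex problems we also bound the rate. If the linear term is Gaussian with standard deviation $\sigma$, the method performs from its first sweep as if the cost were strongly convex with modulus of order $\sigma/w$, where $w$ is the Gaussian width of the feasible set.

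## 1 Introduction

Close to a regular solution, coordinate descent is a perturbed linear iteration, and its speed is a spectral radius. Bilenne [1] computed this radius for convex costs on polyhedra, assuming strict complementarity and twice continuous differentiability. Klopfenstein et al. [2] treat separable convex regularizers under similar smoothness and nondegeneracy conditions. In both works the iterates first identify an active set, on which the method is then linearized. For semialgebraic problems such conditions hold after almost every linear perturbation of the cost [3, 4]. Beyond that class, even a convex problem may have no smooth active manifold [3]. Without convexity, convergence itself is usually obtained by assuming a Kurdyka–Łojasiewicz inequality [5, 6].

We show that the spectral description needs none of this structure. For any cost with Lipschitz gradient and any product of closed sets, almost every linear perturbation makes all bounded cyclic sequences converge at an exact linear rate (Theorem 1). The active face is replaced by a tangent space to a graph of subgradients, which the iterates never have to reach. In the convex case the worst rate is a spectral radius and is attained on an open set of starting points (Theorem 2). For convex problems, generic quadratic growth was already known to follow from Alexandrov's theorem [3]. It implies linear convergence, but it neither identifies the rate nor bounds it.

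We then ask how close to $1$ the rate is likely to be. Global linear rates without strong convexity depend on error-bound or growth constants of the instance [7, 8, 9, 10], and can be arbitrarily poor for a fixed Hessian [9]. We prove that under a Gaussian perturbation they are controlled by the width of the feasible set (Theorems 3 and 4). This gives a smoothed complexity bound, in the sense of [11], that is polynomial in the problem parameters and linear in $\log(1/\varepsilon)$.

*Outline —* Section 2 states the algorithm and constructs the reduced space. Section 3 derives the asymptotic rates, and Section 4 the global rates under random perturbations. Two proofs are deferred to the Appendix.

*Notation —* Vectors of $\mathbb R^m=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_n}$ are written $x=(x_1,\dots,x_n)$, and superscripts count iterations. The norm is Euclidean, $\|x\|_A^2=x^\top Ax$, and $\rho(\cdot)$ is the spectral radius. We write $a\lesssim a'$ when $a$ is at most a constant times $a'$, and $a\asymp a'$ when this holds both ways. Null sets refer to Lebesgue measure.

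## 2 The proximal coordinate algorithm

### 2.1 Formulation

**Problem 1.** *Minimize over $\mathbb R^m$*
$$F_v(x):=f(x)+g(x)-v^\top x,\qquad g(x):=\sum\nolimits_{i=1}^n g_i(x_i),$$
*where $\nabla f$ is Lipschitz with constant $l$, and each $g_i:\mathbb R^{m_i}\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and bounded below.*

We call $v$ the *tilt*. Constraints $x_i\in X_i$, with $X_i$ any nonempty closed set, correspond to indicator functions $g_i$. Let $L_i$ be symmetric matrices such that
$$f(x')\le f(x)+\nabla_if(x)^\top(x_i'-x_i)+\tfrac12(x_i'-x_i)^\top L_i(x_i'-x_i)$$
whenever $x$ and $x'$ differ only in block $i$. One may take $L_i=lI$.

**Algorithm 1 (Scaled proximal coordinate descent).** *Fix $T=\operatorname{diag}(T_1,\dots,T_n)$, symmetric positive definite, with $T_i^{-1}\succ L_i$. If $g_i$ is convex, $2T_i^{-1}\succ L_i$ suffices. Start from $x^0\in\operatorname{dom}g$. An update of block $i$ at $x$ replaces $x_i$ by any*
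$$x_i^+\in\arg\min\nolimits_u\Big\{g_i(u)+(\nabla_if(x)-v_i)^\top(u-x_i)+\tfrac12\|u-x_i\|^2_{T_i^{-1}}\Big\}.\tag{1}$$

We group the updates into *passes* of $n$, and let $x^k$ be the point after $k$ passes. A pass that updates the blocks $1,\dots,n$ in this order is a *sweep*. In the *cyclic* implementation every pass is a sweep. In the *random* implementation the blocks are drawn independently with fixed positive probabilities. The *synchronous* implementation is the case in which all variables are treated as one block.

Comparing $x_i^+$ with $x_i$ in (1) shows that an update lowers $F_v$ by at least $\frac12\|x_i^+-x_i\|^2_{T_i^{-1}-L_i}$. For convex $g_i$, strong convexity of (1) improves the matrix to $2T_i^{-1}-L_i$. Hence there is a $c>0$, independent of $v$, with
$$F_v(x)-F_v(x^+)\ge c\|x^+-x\|^2.\tag{2}$$
To the update we attach the multiplier
$$p_i^+:=v_i-\nabla_if(x)-T_i^{-1}(x_i^+-x_i).\tag{3}$$
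For each integer $j\ge1$ define
$$\Gamma_j:=\Big\{(x,p):\ g(x)<\infty,\ \ g(u)\ge g(x)+p^\top(u-x)-\tfrac j2\|u-x\|^2\ \ \forall u\Big\}.\tag{4}$$
Passing to the limit in (4) and using lower semicontinuity shows that $\Gamma_j$ is closed. Taking $u$ equal to the limit point shows that $(x,p)\mapsto g(x)$ is continuous on $\Gamma_j$. We call $x$ *stationary* if $(x,v-\nabla f(x))\in\Gamma_j$ for some $j$.

Once every block has been updated, let $p^k$ collect the latest multipliers after $k$ passes. Expanding the quadratic in (1) around $x_i^+$ gives $(x^k,p^k)\in\Gamma_j$ for $j\ge\|T^{-1}\|$. If pass $k$ is a sweep, (3) shows that the residual $r^k:=\nabla f(x^k)+p^k-v$ satisfies
$$\|r^k\|\le b\,\|x^k-x^{k-1}\|.\tag{5}$$
Here $b$ is any constant for which this holds for all tilts and sweeps, for instance $b=\|T^{-1}\|+\sqrt n\,l$.

### 2.2 Descent in arbitrary closed sets

The next result takes the place of active-set identification. Its proof uses Minty's parametrization, as in Rockafellar's study of second derivatives of convex functions [12], and the area formula, as in Fu's Morse theory for sets of positive reach [13]. Related geometry for general closed sets is developed in [14].

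**Proposition 1 (Generic reduced space).** *There is a null set of tilts, depending only on $f$ and $g$, outside which the following holds for every $j$.*

*(i) A bounded set contains only finitely many $x^\star$ with $(x^\star,p^\star)\in\Gamma_j$, where $p^\star:=v-\nabla f(x^\star)$.*

*(ii) At each such point there are a block-diagonal $E\in\mathbb R^{m\times\tilde m}$ with orthonormal columns and a symmetric block-diagonal $C\in\mathbb R^{\tilde m\times\tilde m}$, both independent of $j$, with this property. Every $(x,p)\in\Gamma_j$ has coordinates $y=(\xi,\eta)\in\mathbb R^{\tilde m}\times\ker E^\top$, linear in $(x-x^\star,p-p^\star)$, such that $\|y\|\asymp\|x-x^\star\|+\|p-p^\star\|$ and*
$$x=x^\star+E\xi+o(\|y\|),\qquad p=p^\star+EC\xi+\eta+o(\|y\|).\tag{6}$$
*If $g$ is convex, every value of $y$ occurs.*

*(iii) There is a matrix $G$ with*
$$\nabla f(x^\star+E\xi)=\nabla f(x^\star)+G\xi+o(\|\xi\|).\tag{7}$$
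*The matrix $H:=E^\top G$ is symmetric, and $H+C$ is nonsingular.*

See the Appendix for the proof. We call the tilts outside this null set *regular*. The range of $E$ is the *reduced space*, $H$ is the Hessian of $f$ along it, and $C$ is the curvature contributed by $g$.

For $(x,p)\in\Gamma_j$ put $r=\nabla f(x)+p-v$. By (6), (7) and the Lipschitz continuity of $\nabla f$,
$$r=(G+EC)\xi+\eta+o(\|y\|).$$
The linear part is injective, as one sees by multiplying by $E^\top$. Moreover, (4) with $u=x^\star$ gives
$$F_v(x)-F_v(x^\star)\le r^\top(x-x^\star)+\tfrac{j+l}2\|x-x^\star\|^2.$$
So, on $\Gamma_j$ near $(x^\star,p^\star)$,
$$\|r\|\asymp\|y\|,\qquad F_v(x)-F_v(x^\star)\lesssim\|y\|\,\|x-x^\star\|.\tag{8}$$
These estimates allow an error-bound argument in the manner of Luo and Tseng [7].

**Proposition 2 (Linear convergence).** *Let $v$ be regular, and suppose that the sweeps have positive lower density among the passes. Then every bounded sequence $\{x^k\}$ converges to a stationary point $x^\star$, with $F_v(x^k)\downarrow F_v(x^\star)$ and*
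$$\limsup\nolimits_k\|x^k-x^\star\|^{1/k}<1.$$

*Proof.* The values $F_v(x^k)$ decrease to a finite limit $\bar F$. Set $\Delta_k=F_v(x^k)-\bar F$. By (2),
$$\|x^k-x^{k-1}\|^2\le\tfrac nc(\Delta_{k-1}-\Delta_k).\tag{9}$$
By (5), $r^k\to0$ along the sweeps. The pairs $(x^k,p^k)$ at the ends of sweeps are therefore bounded, and each of their cluster points has the form $(x^\star,v-\nabla f(x^\star))\in\Gamma_j$. At such a point $F_v(x^\star)=\bar F$, because $g$ is continuous on $\Gamma_j$.

By Proposition 1(i) there are finitely many of these points. At the end of every sufficiently late sweep, (8) thus applies at one of them and yields
$$\Delta_k\lesssim\|r^k\|^2\lesssim\Delta_{k-1}-\Delta_k.$$
Each late sweep contracts $\Delta_k$ by a fixed factor, and no pass increases it. Hence $\Delta_k$ decays geometrically, and by (9) so do the displacements. ∎

By the law of large numbers, Proposition 2 applies almost surely to the random implementation.

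## 3 Asymptotic convergence rates

*Terminology —* A sequence converges to $x^\star$ *with exact asymptotic rate* $q$ if the limit of $\|x^k-x^\star\|^{1/k}$ exists and equals $q$.

At a stationary point of a regular tilt, write $H=H_D-H_L-H_L^\top$, with $H_D$ block diagonal and $H_L$ strictly block lower triangular. Set $\tilde T:=(E^\top T^{-1}E)^{-1}$ and
$$M:=\tilde T^{-1}+C-H_L,\qquad N:=\tilde T^{-1}-H_D+H_L^\top.\tag{10}$$
Then $M-N=H+C$ is nonsingular. When $g$ is not convex, the update (1) may be multivalued and $M$ need not be invertible, so we work with the pencil $\lambda M-N$.

**Theorem 1 (Exact asymptotic rates for almost every tilt).** *Consider any instance of Problem 1 and any regular tilt. For every scaling allowed in Algorithm 1, every bounded cyclic sequence converges to a stationary point $x^\star$ with an exact asymptotic rate $q<1$, and*
$$(F_v(x^k)-F_v(x^\star))^{1/k}\to q^2.$$
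*Either $q=0$, or $q=|\lambda|$ for a root $\lambda$ of*
$$\det(\lambda M-N)=0.\tag{11}$$

*Proof.* Proposition 2 provides the limit $x^\star$. Let $y^k=(\xi^k,\eta^k)$ be the coordinates of $(x^k,p^k)$, which tend to zero, and let $\Delta_k=F_v(x^k)-F_v(x^\star)\ge0$. From (5), (8) and (9) we obtain, for large $k$,
$$\|y^{k+1}\|^2\lesssim\Delta_k\lesssim\|y^k\|\,\|x^k-x^\star\|\lesssim\|y^k\|^2.\tag{12}$$

In sweep $k+1$, block $i$ is updated at the point $(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_n^k)$. Since $E$ is block diagonal, (6) shows that this point equals
$$x^\star+E(\xi_1^{k+1},\dots,\xi_{i-1}^{k+1},\xi_i^k,\dots,\xi_n^k)+o(\|y^k\|+\|y^{k+1}\|).$$
Because $\nabla f$ is Lipschitz, (7) gives the gradient there up to an error of the same order. Write $G=G_-+G_+$, where $G_-$ is the strictly block lower triangular part. Subtracting $p^\star$ from (3) and inserting (6) gives
$$(EC+T^{-1}E+G_-)\xi^{k+1}+\eta^{k+1}=(T^{-1}E-G_+)\xi^k+o(\|y^k\|+\|y^{k+1}\|).\tag{13}$$
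By (12) the remainder is $o(\|y^k\|)$. Thus (13) is a square system
$$\mathcal My^{k+1}=\mathcal Ny^k+o(\|y^k\|).$$

Split its equations along the range of $E$ and along $\ker E^\top$. The first group reads $M\xi^{k+1}=N\xi^k+o(\|y^k\|)$. In the second, $\eta^{k+1}$ has coefficient $I$ and $\eta^k$ does not appear. The pencil is therefore block triangular, and
$$\det(\lambda\mathcal M-\mathcal N)=\lambda^{m-\tilde m}\det(\lambda M-N).$$
This does not vanish at $\lambda=1$. Lemma 1 in the Appendix now shows that $\|y^k\|^{1/k}\to q$, where $q$ is zero or the modulus of a root of (11).

By (12), $\Delta_k^{1/k}\to q^2$. Also $\|x^k-x^\star\|\lesssim\|y^k\|$, which settles the case $q=0$. If $q>0$, (12) gives the matching bound $\|x^k-x^\star\|\gtrsim\|y^{k+1}\|^2/\|y^k\|$. Finally, $q<1$ by Proposition 2. ∎

### 3.1 Convex problems

In Theorem 1 the limit need not be a local minimizer, and the root depends on the sequence. Convexity gives a sharper statement.

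**Theorem 2 (Tight rate of the cyclic implementation).** *Let $f$ and $g$ be convex, and let $v$ be a regular tilt for which Problem 1 has a solution. Then the solution $x^\star$ is unique, $H+C\succ0$, and the matrix*
$$S:=\big(\tilde T^{-1}+C-H_L\big)^{-1}\big(\tilde T^{-1}-H_D+H_L^\top\big)\tag{14}$$
*satisfies $\rho(S)<1$. Every cyclic sequence converges to $x^\star$ with an exact asymptotic rate at most $\rho(S)$. The rate equals $\rho(S)$ for all starting points in a nonempty, relatively open subset of $\operatorname{dom}g$.*

Here $\rho(S)=0$ if $\tilde m=0$.

*Proof.* For convex $g$, the set $\Gamma_j$ is the graph of $\partial g$. The stationary points are the minimizers and form a convex set, which is a singleton by Proposition 1(i). The sublevel sets of $F_v$ are then compact and shrink to $x^\star$, so Theorem 1 applies to every sequence.

Convexity of $f$ gives $H\succeq0$. Monotonicity of $\partial g$, applied to (6) with $\eta=0$, gives $C\succeq0$. Hence $H+C\succ0$. The matrix $M$ is block triangular with positive definite diagonal blocks, so it is invertible and the roots of (11) are the eigenvalues of $S$.

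It remains to attain $\rho(S)$ when it is positive; Theorem 1 then also gives $\rho(S)<1$. A sweep is now a Lipschitz map $x\mapsto(x^+,p^+)$ sending $x^\star$ to $(x^\star,p^\star)$. Thus $\|y^{k+1}\|\lesssim\|x^k-x^\star\|$, and (13) becomes
$$y^{k+1}=\hat Sy^k+o(\|y^k\|),\qquad\hat S:=\mathcal M^{-1}\mathcal N,$$
uniformly over all sequences.

Let $\rho'$ be the largest of $0$ and the eigenvalue moduli below $\rho(S)$, and take $\rho'<\beta<\alpha<\rho(S)$. Split $y=y'+y''$, where $y'$ lies in the spectral subspace of $\hat S$ for the eigenvalues of maximal modulus and $y''$ in the complementary one. In suitable norms,
$$\|\hat Sy'\|\ge\alpha\|y'\|,\qquad\|\hat Sy''\|\le\beta\|y''\|.$$
Within a small open neighborhood $V$ of $0$, a sweep therefore preserves the inequality $\|y''\|<\|y'\|$ and, when it holds, multiplies $\|y'\|$ by at least $(\alpha+\beta)/2$.

Choose $\epsilon>0$ so that a sweep from any $x$ with $F_v(x)<F_v(x^\star)+\epsilon$ ends in $V$. Consider the starting points for which $y^1\in V$, $\|(y^1)''\|<\|(y^1)'\|$ and $F_v(x^1)<F_v(x^\star)+\epsilon$. They form a relatively open set. It contains any point whose coordinates $y$ are small enough and satisfy $\|y''\|<\|y'\|$. From this set the rate exceeds $\rho'$, so it equals $\rho(S)$. ∎

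**Remark 1 (Polyhedral sets).** If the $g_i$ are indicators of polyhedra, then $C=0$, as noted in the Appendix, and (14) is the matrix of [1, Proposition 4]. For costs that are not twice differentiable, [1, Section 3.3] proposes a bound by the worst rate over a set of possible Hessians. Theorem 2 shows that, for almost every tilt, a single matrix $H$ gives the exact worst-case rate.

### 3.2 Synchronous implementations

With one block, $H_L=0$ and $H_D=H$, so the pencil of Theorem 1 is
$$\lambda(\tilde T^{-1}+C)-(\tilde T^{-1}-H).$$
In particular, on a convex problem with a regular tilt and a solution, the proximal gradient method with step $t<2/l$ has worst asymptotic rate exactly $\rho\big((I+tC)^{-1}(I-tH)\big)$.

### 3.3 Limits of the hypotheses

**Remark 2 (Exceptional tilts).** The null set cannot be omitted. Take $m=1$, $g=0$, $v=0$ and $T=1/4$. Let $f$ be even, with $f''$ alternately equal to $1$ and $2$ on the sets $e^{-(i+1)!}<|x|<e^{-i!}$, and equal to $1$ elsewhere. The time spent in each of these sets dominates all the time spent before it. So for $x^0\ne0$, both $3/4$ and $1/2$ are cluster values of $|x^k|^{1/k}$.

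**Remark 3 (Continuous gradients).** Continuity of $\nabla f$ does not give generic linear convergence, even with exact coordinate minimization. Let $\varphi'$ be a continuous increasing bijection of $\mathbb R$ whose inverse has derivative zero almost everywhere. Take $g=0$ and
$$f(x)=\varphi(x_1-x_2)+\tfrac12(x_1+x_2)^2.$$
Let $u$ and $s$ be the errors in $x_1-x_2$ and $x_1+x_2$. After an exact coordinate minimization, the error in $\varphi'$ is $\pm s$. Hence $u=o(s)$ for almost every tilt. Each step changes $u$ and $s$ by the same absolute amount, so along a convergent sequence that does not terminate, successive values of $s$ have ratio tending to $1$.

## 4 Global rates under random tilts

From now on $v=\bar v+\sigma\zeta$, where $\bar v$ is fixed, $\sigma>0$ and $\zeta$ is standard Gaussian in $\mathbb R^m$. The *Gaussian width* of a compact set $K$ is
$$w:=\mathrm E\max\nolimits_{x\in K}\zeta^\top x.$$
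It is at most $\sqrt m$ times the diameter of $K$, and at most $\sqrt{2\log(2m)}$ for the unit $\ell_1$ ball.

### 4.1 Isolation of the minimizer

The following theorem is a continuous relative of the isolation lemma [15]. Block et al. [16] use a Gaussian estimate of similar form, for one distance and one tolerance at a time. Summing such estimates over scales loses logarithmic factors, whereas a linear rate needs all scales at once. The use of the width to bound the trace of a smoothed Hessian appears in [17].

**Theorem 3 (Dimension-free isolation).** *Let $K\subset\mathbb R^m$ be compact with Gaussian width $w$, and let $F:K\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous. Let $x_v$ minimize $F(x)-v^\top x$, and let $\Delta_v(x)\ge0$ be the excess of this function over its minimum. For all $\mu,\tau>0$,*
$$\Pr\Big[\Delta_v(x)\ge\tfrac\mu2\|x-x_v\|^2\ \ \forall x\in K\Big]\ge1-\frac{\mu w}\sigma,\tag{15}$$
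$$\mathrm E\max_{x,x'\in K}\|x-x'\|^2\,e^{-(\Delta_v(x)+\Delta_v(x'))/\tau}\le\frac{\pi^2\tau w}\sigma.\tag{16}$$

*Proof.* We may assume that $F$ is finite at two points at least. Put $\ell_x(v)=v^\top x-F(x)$. Let $\psi$ be one of the two functions
$$\psi_1(\theta,d)=\tfrac\mu2\theta(1-\theta)d^2,\qquad\psi_2(\theta,d)=\tau\log(d\sin\pi\theta),$$
and define, with the convention $0\cdot\infty=0$,
$$h(v):=\max_{x,x'\in K,\ \theta\in[0,1]}\Big\{\theta\ell_x(v)+(1-\theta)\ell_{x'}(v)+\psi(\theta,\|x-x'\|)\Big\}.\tag{17}$$
The maximum is finite, and it is attained by upper semicontinuity. The function $h$ is convex and Lipschitz. Where it is differentiable, $\nabla h=\theta x+(1-\theta)x'$ for any maximizer, so $\nabla h\in\operatorname{conv}K$.

By Alexandrov's theorem, $h$ has a second-order expansion almost everywhere. Its distributional Laplacian is a nonnegative measure whose absolutely continuous part has density $\operatorname{tr}\nabla^2h$ [18, Sections 6.3–6.4]. Integrating this measure by parts against the Gaussian density gives
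$$\mathrm E\operatorname{tr}\nabla^2h(v)\le\sigma^{-1}\mathrm E\,\zeta^\top\nabla h(v)\le w/\sigma.\tag{18}$$

Next we bound the trace from below. Let $v$ be a point with a second-order expansion. Suppose that a maximizer in (17) has $d:=\|x-x'\|>0$ and $0<\theta<1$. Put $u=(x-x')/d$ and $a=-\partial_\theta^2\psi(\theta,d)>0$. Evaluate (17) at $v+tu$ with the candidate $(x,x',\theta+s)$. The derivative in $\theta$ vanishes at the maximizer, so
$$h(v+tu)\ge h(v)+t\,u^\top\nabla h(v)+tsd-\tfrac a2s^2+o(s^2).$$
Choosing $s=td/a$ and letting $t\to0$ yields
$$\operatorname{tr}\nabla^2h(v)\ge u^\top\nabla^2h(v)\,u\ge d^2/a.\tag{19}$$

Take $\psi=\psi_1$, and suppose that $\Delta_v(x)<\frac\mu2\|x-x_v\|^2$ for some $x$. The candidate $(x,x_v,\theta)$ with small $\theta>0$ shows that $h(v)>\ell_{x_v}(v)$. Every maximizer must then have $\psi_1>0$, that is, $d>0$ and $0<\theta<1$. Since $a=\mu d^2$, (19) gives $\operatorname{tr}\nabla^2h(v)\ge1/\mu$. Markov's inequality and (18) prove (15).

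Take $\psi=\psi_2$. Now every maximizer has $Q:=d\sin\pi\theta>0$, and $a=\pi^2\tau/\sin^2\pi\theta$. By (19),
$$Q^2\le\pi^2\tau\operatorname{tr}\nabla^2h(v).$$
On the other hand, $h(v)\le\ell_{x_v}(v)+\tau\log Q$. Comparing with the candidate $(z,z',\frac12)$, for arbitrary $z,z'\in K$, gives
$$\|z-z'\|^2e^{-(\Delta_v(z)+\Delta_v(z'))/\tau}\le Q^2.$$
Together with (18), this proves (16). ∎

**Remark 4.** The constant in (15) is optimal. For $K=[-1,1]$, $F=0$ and $\bar v=0$, the growth inequality fails exactly when $|v|<\mu$. As $\mu\to0$, this has probability asymptotic to $\mu\sqrt{2/\pi}/\sigma=\mu w/\sigma$.

Let $R_v(\varepsilon)$ be the largest distance from $x_v$ to a point with $\Delta_v\le\varepsilon$. Taking $\tau=\varepsilon$ in (16), and using $e\pi^2<27$, gives
$$\mathrm E\,R_v(\varepsilon)^2\le27\,\varepsilon w/\sigma.\tag{20}$$

### 4.2 Cyclic and synchronous implementations

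**Assumption 1.** *The functions $f$ and $g$ are convex, and the closure $K$ of $\operatorname{dom}g$ is compact, with diameter $d>0$ and Gaussian width $w$.*

**Theorem 4 (Smoothed rate and complexity).** *Under Assumption 1, put $\kappa:=b^2w/(c\sigma)$, with $c$ and $b$ as in (2) and (5). Consider the cyclic implementation, and let $\Delta_k=F_v(x^k)-\min F_v$.*

*(i) For $0<\delta<1$, with probability at least $1-\delta$, every starting point and every $k\ge1$ satisfy*
$$\Delta_k\le\Big(1+\frac\delta{2\kappa}\Big)^{-1}\Delta_{k-1},$$
*and $\rho(S)^2$ is at most the same factor.*

*(ii) For $0<\varepsilon<bd^2$, let $k(\varepsilon)$ be the number of sweeps needed to reach $\Delta_k\le\varepsilon$ from the worst starting point, chosen after $v$. Then*
$$\mathrm E\,k(\varepsilon)\le1+(1+54\kappa)\Big\lceil\log_2\frac{bd^2}\varepsilon\Big\rceil.$$

*Proof.* By convexity $r^k\in\partial F_v(x^k)$, so (5) gives
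$$\Delta_k\le b\|x^k-x^{k-1}\|\,\|x^k-x_v\|.\tag{21}$$
The updates within a sweep are orthogonal. Summing (2) over the sweep, we find
$$\Delta_k^2\le\frac{b^2}c\|x^k-x_v\|^2(\Delta_{k-1}-\Delta_k).\tag{22}$$

For (i), apply (15) to $F=f+g$ with $\mu=\delta\sigma/w$. On the resulting event, (22) gives $\Delta_k\le(2\kappa/\delta)(\Delta_{k-1}-\Delta_k)$. The tilt is almost surely regular, so Theorems 1 and 2 give the bound on $\rho(S)$.

For (ii), fix $\gamma>0$. If $\Delta_{k-1}$ and $\Delta_k$ both lie in $(\gamma,2\gamma]$, then by (22) they differ by at least $c\gamma^2/(b^2R_v(2\gamma)^2)$. Whatever the starting point, the number of iterates with gap in this interval is therefore at most
$$1+\frac{b^2R_v(2\gamma)^2}{c\gamma}.$$
By (20) this has expectation at most $1+54\kappa$. Since $\Delta_1\le bd^2$ by (21), it remains to sum over $\gamma=\varepsilon,2\varepsilon,4\varepsilon,\dots$ until $bd^2$ is covered. ∎

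With $T=I/l$, one may take $c=l/2$ and $b=(1+\sqrt n)l$. Then $\kappa\le8nlw/\sigma$ for the cyclic implementation, and $\kappa\le8lw/\sigma$ for the synchronous one. No Hoffman constant, complementarity margin or number of faces appears.

**Remark 5 (Tightness).** Part (i) is tight up to absolute constants, even for the asymptotic rate. Let $m$ be even, $K=[-1,1]^m$, $\bar v=0$, $\sigma=1$ and $\mu=\delta/m$. Let $g$ be the indicator of $K$, and let $f$ be the sum of $m/2$ copies of
$$\tfrac12(x_1^2+x_2^2)+(1-\mu)x_1x_2$$
on disjoint pairs of variables. With scalar blocks and $T=I$, we may take $b=1$ and $c=1/2$, so $\kappa=2m\sqrt{2/\pi}$.

A pair has an interior solution when its tilt lies in a parallelogram of area $4\mu(2-\mu)$ contained in $[-2,2]^2$. With probability at least an absolute constant times $\delta$, this happens for some pair. Then $S$ has the eigenvalue $(1-\mu)^2$, so $1-\rho(S)=O(\delta/\kappa)$.

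### 4.3 Random implementations

With uniform sampling, the same bound involves only the block constants. The one-step estimate below is that of Richtárik and Takáč [19].

**Proposition 3 (Smoothed complexity of the random implementation).** *Under Assumption 1, draw the blocks uniformly and independently of $v$, and suppose that $T_i^{-1}\succeq L_i$. For every $\gamma>0$, the expected number of updates made at points with gap in $(\gamma,2\gamma]$ is at most*
$$4n\big(1+54\|T^{-1}\|w/\sigma\big).$$

*Proof.* Fix $v$ and a point $x$ with gap $\Delta\in(\gamma,2\gamma]$. Put $B=\|T^{-1}\|R_v(2\gamma)^2$. For $s\in[0,1]$, compare each minimizer in (1) with the corresponding block of $x+s(x_v-x)$. Averaging over the blocks and using convexity shows that the expected decrease is at least $(s\Delta-s^2B/2)/n$. For $s=\Delta/(\Delta+B)$ this is at least
$$\frac{\Delta^2}{2n(\Delta+B)}\ge\frac{\gamma^2}{2n(\gamma+B)}.$$
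The total decrease over the updates in question is at most $2\gamma$. Given $v$, their expected number is therefore at most $4n(1+B/\gamma)$. Now apply (20). ∎

## Appendix: proofs and auxiliary results

*Proof of Proposition 1.* Fix $j$. Let $\phi_i$ be the closed convex hull of the function $g_i+\frac j2\|\cdot\|^2$, and let $P=(P_1,\dots,P_n)$ with $P_i=(I+\partial\phi_i)^{-1}$. The map $P$ is defined on all of $\mathbb R^m$, is $1$-Lipschitz, and is the gradient of a convex function.

If $(x,p)\in\Gamma_j$, an affine function with slope $p_i+jx_i$ supports $g_i+\frac j2\|\cdot\|^2$ at $x_i$. It then supports $\phi_i$ there too. Hence, with $z=p+(j+1)x$,
$$x=P(z),\qquad p=z-(j+1)P(z).\tag{23}$$
These vectors $z$ form a closed set $Z_j$, and (23) maps it onto $\Gamma_j$ in a bi-Lipschitz way. If $g$ is convex, $Z_j=\mathbb R^m$.

Define the Lipschitz map
$$\Phi_j(z):=\nabla f(P(z))+z-(j+1)P(z).$$
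Let $B_j$ be the set of points $z$ at which at least one of the following occurs:

- $P$ or $\nabla f\circ P$ is not differentiable;
- $z$ belongs to $Z_j$ but is not a density point of $Z_j$;
- $D\Phi_j(z)$ exists and is singular.

Points of the first two kinds form a null set, by the theorems of Rademacher and Lebesgue. The area formula [18, Section 3.3] gives $\operatorname{vol}\Phi_j(B_j)\le\int_{B_j}|\det D\Phi_j|=0$. We take $\bigcup_j\Phi_j(B_j)$ as the exceptional set, and let $v$ lie outside it.

At every point of the closed set $\Phi_j^{-1}(v)$, the map $\Phi_j$ has a nonsingular derivative. All points of this set are therefore isolated, and a bounded set contains finitely many of them. Each $x^\star$ in (i) equals $P(z^\star)$, where $z^\star=v-\nabla f(x^\star)+(j+1)x^\star\in\Phi_j^{-1}(v)$. This proves (i).

The matrix $DP(z^\star)$ is block diagonal. It is symmetric, being the derivative of a gradient. Write it as $EWE^\top$, where $E$ is block diagonal with orthonormal columns and $W$ is symmetric, block diagonal and invertible. Set
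$$C=W^{-1}-(j+1)I,\qquad\xi=WE^\top(z-z^\star),\qquad\eta=(I-EE^\top)(z-z^\star).$$
Then $z-z^\star=EW^{-1}\xi+\eta$, and differentiating (23) at $z^\star$ gives (6).

Since $z^\star$ is a density point of $Z_j$, the tangent cone to $\Gamma_j$ at $(x^\star,p^\star)$ is the whole $m$-dimensional space
$$\{(E\xi,\ EC\xi+\eta):\ E^\top\eta=0\}.$$
The sets $\Gamma_j$ increase with $j$, so these spaces are nested. Having equal dimensions, they coincide. The space determines the range of $E$ and, once $E$ is chosen, the matrix $C$. This proves (ii).

We have $P(z^\star+EW^{-1}\xi)=x^\star+E\xi+o(\|\xi\|)$. Since $\nabla f$ is Lipschitz and $\nabla f\circ P$ is differentiable at $z^\star$, (7) holds with
$$G=D(\nabla f\circ P)(z^\star)\,EW^{-1}.$$
The matrix $H=E^\top G$ is the derivative at $0$ of the gradient of $\xi\mapsto f(x^\star+E\xi)$, and is therefore symmetric.

In the coordinates $(\xi,\eta)$, the derivative $D\Phi_j(z^\star)$ is $(\xi,\eta)\mapsto(G+EC)\xi+\eta$. If $(H+C)\xi=0$, then $\eta=-(G+EC)\xi$ lies in $\ker E^\top$, and $(\xi,\eta)$ is in the kernel of this derivative. Hence $\xi=0$, which proves (iii). ∎

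If $g$ is the indicator of a polyhedron, $P(z)$ is the projection of $z/(j+1)$ onto it. Wherever a polyhedral projection is differentiable, its derivative is an orthogonal projector. So $W=I/(j+1)$ and $C=0$, as stated in Remark 1.

The last lemma adapts to pencils the following theorem of Pituk [20, Theorem 1]. If $u^{k+1}=(A+A_k)u^k$ with $\|A_k\|\to0$, then either $u^k=0$ for all large $k$, or $\|u^k\|^{1/k}$ converges to the modulus of an eigenvalue of $A$.

**Lemma 1.** *Let $\mathcal M,\mathcal N\in\mathbb R^{m\times m}$, with $\mathcal M-\mathcal N$ nonsingular. Suppose that*
$$\mathcal My^{k+1}=\mathcal Ny^k+o(\|y^k\|),\qquad\|y^{k+1}\|\lesssim\|y^k\|.$$
*Then either $y^k=0$ for all large $k$, or $\|y^k\|^{1/k}\to|\lambda|$ for a root $\lambda$ of $\det(\lambda\mathcal M-\mathcal N)$.*

*Proof.* We may assume that $y^k\ne0$ for all large $k$. With $U=(\mathcal M-\mathcal N)^{-1}\mathcal M$, the recursion reads
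$$Uy^{k+1}=(U-I)y^k+o(\|y^k\|).$$
Decompose $U=U_0\oplus U_1$, with $U_0$ nilpotent and $U_1$ invertible, and split $y=(y_0,y_1)$ accordingly. Then
$$y_0^k=(U_0-I)^{-1}U_0\,y_0^{k+1}+o(\|y^k\|).$$
The matrix on the right is nilpotent. Substituting this relation into itself $m$ times, and using $\|y^{k+i}\|\lesssim\|y^k\|$ for $i\le m$, gives $y_0^k=o(\|y^k\|)$.

Thus $\|y^k\|\asymp\|y_1^k\|$ and
$$y_1^{k+1}=(I-U_1^{-1})y_1^k+o(\|y_1^k\|).$$
The remainder can be written $A_ky_1^k$, with $A_k\to0$ of rank at most one, so Pituk's theorem applies. Each eigenvalue $\lambda$ of $I-U_1^{-1}$ makes $\lambda U-(U-I)$ singular, and hence also $\lambda\mathcal M-\mathcal N$. ∎
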